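\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Tight Bounds for Finding a Hidden Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many non-adaptive queries are needed to find one edge of an unknown $n$-vertex graph, when a query tells whether a chosen set of vertices spans an edge. Kupfer and Nisan showed that for polynomially small failure probability the answer lies between $\Omega(n/\log^2 n)$ and $O(n\log^3 n)$. We prove that for failure probability $\delta$ it is $\Theta(n\log\log(1/\delta))$, throughout the range $\exp(-n^{1-\eps})\le\delta\le 1/3$. This is $\Theta(n)$ for constant $\delta$ and $\Theta(n\log\log n)$ for polynomially small $\delta$. For $\exp(-n^2)\le\delta\le\exp(-n^{1+\eps})$ the answer is $\tilde\Theta(\log(1/\delta))$.

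We also determine the complexity for stars at every $\delta$, and for uniform hypergraphs at constant $\delta$. Finally, we show that two rounds bring the cost for general graphs down to $O(\log^2 n\log(1/\delta))$. The previous two-round bound was $\tilde O(\sqrt n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A graph on $n$ known vertices has an unknown, nonempty set of edges. We may submit one batch of vertex sets, and for each set we are told whether it contains both endpoints of some edge. We must then name an edge, and we may fail with probability at most $\delta$. How large does the batch have to be?

Call this number $R(n,\delta)$. The main theorem of Kupfer and Nisan~\cite{KN} says that it is $\tilde\Theta(n)$ for constant or polynomially small $\delta$. In detail, they prove
\[
\Omega\!\left(n/\log^2 n\right)\ \le\ R(n,\delta)\ \le\ O\!\left(n\log^2 n\cdot\log(1/\delta)\right),
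\]
and they list closing their polylogarithmic gaps as an open problem. We close this gap. Neither side is tight, and the true dependence on $\delta$ is exponentially milder than what independent repetition gives.

\subsection{Warmup}

Two informal examples suggest the answer. First, suppose that exactly $w$ vertices are non-isolated, so there are at least $w/2$ edges. A random set of density $1/w$ then spans exactly one edge with probability $\Omega(1/w)$. Such a set has about $n/w$ vertices, so its edge can be decoded with $O(\log(2n/w))$ queries. Thus a correct guess of $w$ leads to an edge, with constant probability, at cost $O(w\log(2n/w))$. The costs of the guesses $w=n,n/2,n/4,\dots$ add up to $O(n)$.

Repeating this algorithm gives $O(n\log(1/\delta))$ queries, but repetition can be wasteful. Suppose the graph is a star with at least $n/2$ leaves. Split the vertices at random into blocks of size $b\approx\log(1/\delta)$, and run on each block the deterministic $O(b\log b)$-query algorithm for stars from~\cite{KN}. This fails only if the block of the center has no leaf, and it costs $O(n\log\log(1/\delta))$. We show that this cost is unavoidable for stars, and that it can be achieved for all graphs.

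\subsection{Our Results}

Our main result gives the non-adaptive complexity up to a constant factor.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. For all $\delta$ with $\exp(-n^{1-\eps})\le\delta\le1/3$,
\[
R(n,\delta)=\Theta\big(n\log\log(1/\delta)\big),
\]
where the constants depend only on $\eps$. The algorithm never outputs a non-edge. Moreover, $\Omega(n)$ queries are needed for any fixed positive success probability.
\end{theorem}

Deterministic algorithms need $\Theta(n^2)$ queries~\cite{Katona}, so the formula must break down for very small $\delta$. The next theorem shows that this happens at $\ln(1/\delta)=n^{1\pm o(1)}$, and describes the growth from there on.

\begin{theorem}\label{thm:all}
For all $0<\delta\le1/3$, with $\ell=\ln(1/\delta)$,
\[
\Omega\big(\min\{n^2,\ n+\ell\}\big)\ \le\ R(n,\delta)\ \le\ n(\log n)^{O(\log\log n)}+\ell(\log n)^{O(1)}.
\]
In particular, $R(n,\delta)=\tilde\Theta(\ell)$ when $n^{1+\eps}\le\ell\le n^2$ for a fixed $\eps>0$.
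\end{theorem}

If the graph is promised to be a star, we get a tight bound for every $\delta$.

\begin{theorem}\label{thm:star}
For all $0\le\delta\le1/3$, the non-adaptive complexity of finding an edge of a star is $\Theta(n\min\{\log\log(1/\delta),\log n\})$. In particular, the deterministic complexity is $\Theta(n\log n)$.
\end{theorem}

Kupfer and Nisan also give an $r$-round randomized algorithm with $\tilde O(rn^{1/r})$ queries, and ask whether a lower bound of $\Omega(rn^{1/r})$ holds. It fails already for $r=2$.

\begin{theorem}\label{thm:rounds}
For all $0<\delta\le1/3$, a two-round algorithm finds an edge of any nonempty graph with probability at least $1-\delta$ using $O(\log^2 n\log(1/\delta))$ queries.
\end{theorem}

Table~\ref{tab:results} compares these bounds with the earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
 & Kupfer and Nisan~\cite{KN} & This paper\\
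\hline
General graphs, constant $\delta$ & $\Omega(n/\log^2n)$, $O(n\log^2n)$ & $\Theta(n)$\\
General graphs, $\delta=n^{-\Theta(1)}$ & $\Omega(n/\log^2n)$, $O(n\log^3n)$ & $\Theta(n\log\log n)$\\
General graphs, $\delta=e^{-n^\gamma}$, $0<\gamma<1$ & $\tilde\Omega(n)$, $\tilde O(n^{1+\gamma})$ & $\Theta(n\log n)$\\
General graphs, $\delta=e^{-n^\gamma}$, $1<\gamma<2$ & $\tilde\Omega(n)$, $O(n^2)$ & $\tilde\Theta(n^\gamma)$\\
Stars, deterministic & $\Omega(n)$, $O(n\log n)$ & $\Theta(n\log n)$\\
General graphs, two rounds, constant $\delta$ & $\tilde O(\sqrt n)$ & $O(\log^2n)$
\end{tabular}
\caption{Earlier and new bounds. All rows but the last are non-adaptive.}
\label{tab:results}
\end{table}

\subsection{Paper's Structure}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:general} proves Theorems~\ref{thm:main} and~\ref{thm:all}, with the upper bounds first. Section~\ref{sec:special} treats stars, Section~\ref{sec:rounds} treats two rounds, and Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:hyper} shows that finding a hyperedge of a $d$-uniform hypergraph with constant probability takes $\Theta(n^{d-1})$ queries. Appendix~\ref{app:missing} contains two standard probabilistic constructions.

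\section{Context and Related Work}\label{sec:related}

Edge finding is a search-to-decision problem with disjunction queries. Its connections to group testing and to maximizing valuations are described in~\cite{KN}, which is the closest earlier work. We know of no later improvement of the bounds quoted in Table~\ref{tab:results}.

\subsection{Query Models}

The complexity depends strongly on which disjunctions may be asked.
\begin{itemize}
\item \textbf{Arbitrary sets of pairs.} With constant failure probability, $\Theta(\log^2n)$ non-adaptive queries are needed and suffice~\cite{BCGL,KRW}. Deterministic algorithms and their trade-off with the number of rounds are studied in~\cite{Katona,GV,ACK}.
\item \textbf{Pairs between two vertex sets.} Here even a nearly uniform edge can be sampled with polylogarithmically many non-adaptive queries~\cite{AMM}.
\item \textbf{Pairs inside one vertex set.} This is our model. Its difficulty comes from the fact that a query aimed at the pairs between two sets also sees the pairs inside each of them.
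\end{itemize}

\subsection{Tasks}

Most work in our query model concerns learning the whole graph~\cite{AC,AB} or estimating its number of edges~\cite{BHRRS,CLW}. Recent papers combine these queries with local ones in order to count and sample edges~\cite{AHL,AL}. With full adaptivity, one edge can be found by binary search~\cite{CLW,KN}.

\subsection{Techniques}

Several of our ingredients are borrowed. Isolation by sampling at many rates goes back to Valiant and Vazirani~\cite{VV}. The single-edge test, the divide-and-conquer queries for stars, and the use of random stars as hard inputs come from~\cite{KN}. Separating vertices by degree and sampling at the inverse square root of the number of edges is standard in graph learning~\cite{AC,AB}. We also use cover-free families~\cite{SWZ}, lossless expanders~\cite{CRVW}, and a discrete form of Russo's formula~\cite{Russo}. Our lower bounds use the peeling argument behind Katona's bound~\cite{Katona}, as presented in~\cite{KN}, and a notion close to the disguised items of group testing~\cite{Aldridge}.

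The main new steps are the recursion in Lemma~\ref{lem:rec}, the reduction to small blocks in Lemma~\ref{lem:blocks}, and the weighted peeling in Lemma~\ref{lem:lowerloglog}.

\section{Model and Preliminaries}\label{sec:model}

The input is a simple graph $G=(V,E)$ with $|V|=n$. It is \emph{nonempty} if $E\ne\emptyset$. We write $G[S]$ for the subgraph induced by $S$.

\begin{definition}
A \emph{query} is a set $S\subseteq V$. It is \emph{positive} if $G[S]$ is nonempty, and \emph{independent} otherwise. A deterministic non-adaptive algorithm fixes a family of queries and, given which of them are positive, outputs a pair of vertices or gives up. It \emph{succeeds} if it outputs an edge, and \emph{fails} otherwise. A randomized algorithm with $q$ queries is a distribution over deterministic algorithms with at most $q$ queries each.
\end{definition}

Thus $R(n,\delta)$ is the least $q$ for which some randomized algorithm fails with probability at most $\delta$ on every nonempty graph. In a two-round algorithm, a second family of queries may depend on the answers to the first.

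\begin{definition}
An algorithm is \emph{safe} if it never outputs a non-edge, even on the empty graph. For real $\ell>0$, let $F(n,\ell)$ be the least number of queries of a safe non-adaptive algorithm that fails with probability at most $e^{-\ell}$ on every nonempty $n$-vertex graph.
\end{definition}

Clearly $R(n,e^{-\ell})\le F(n,\ell)\le\binom n2$. The function $F$ is non-decreasing in $\ell$, and also in $n$, because we can add isolated vertices. Safe algorithms can be run in parallel on induced subgraphs, and the combination succeeds if any one of them does. All our algorithms are safe. Our lower bounds do not assume safety.

The \emph{core} of a nonempty graph is the intersection of all its edges. A \emph{star} is a nonempty graph with a nonempty core. The core has two vertices exactly when the graph has a single edge.

The distribution $\U_p(A)$ includes each element of $A$ independently with probability $p$. We write $\log$ for base $2$ and $\ln$ for base $e$, and put $\eta=1+\ln n$. A tilde hides factors polylogarithmic in $n$. Asymptotic statements are for sufficiently large $n$.

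The following standard bound on cover-free families is proved in Appendix~\ref{app:missing}. Outside Appendix~\ref{app:hyper} we only use $d=2$.

\begin{proposition}\label{pro:cff}
Fix $d\ge2$. For every integer $z\ge1$ and set $S$ with $|S|\ge d$, there is a family of $O(z^{d+1}\log|S|)$ subsets of $S$ with the following property. For every $d$-set $f\subseteq S$ and every $X\subseteq S\setminus f$ with $|X|\le z$, some member contains $f$ and is disjoint from $X$.
\end{proposition}

\section{Finding an Edge in a Hidden Graph}\label{sec:general}

\subsection{Finding an edge for singleton graphs, stars and crossing pairs}

We begin with three situations in which an edge is easy to find. Let $\cL(S)$ be the family of Proposition~\ref{pro:cff} with $z=1$, and let $\cL(S)$ be empty if $|S|\le1$. It has $O(\log|S|)$ members. This is the single-edge test of~\cite{KN}, and we note that it computes the core.

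\begin{proposition}\label{pro:core}
The answers to $\cL(S)$ determine whether $G[S]$ is nonempty and, if it is, its core. In particular, they safely yield an edge whenever $S$ spans exactly one edge.
\end{proposition}
\begin{proof}
Each edge of $G[S]$ lies in some member, so there is a positive member exactly when $G[S]$ is nonempty. A core vertex lies in every positive member. Any other vertex $v\in S$ is missed by some edge $f$, and a member that contains $f$ and avoids $v$ is positive. So the core is the intersection of the positive members.
\end{proof}

\begin{proposition}[Star test]\label{pro:star}
A safe deterministic algorithm with $O(|S|\log|S|)$ queries succeeds whenever $G[S]$ is a star.
\end{proposition}
\begin{proof}
Take a balanced binary tree whose leaves are the vertices of $S$, and identify each node with its set of leaves. For each non-root node $A$ and each vertex $u$ in the sibling of $A$, query $A\cup\{u\}$. These are at most $|S|\lceil\log|S|\rceil$ queries. Query $\cL(S)$ as well, and give up unless it reveals a core vertex $c$.

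Walk up the tree from $\{c\}$. If the current node $A$ contains no neighbor of $c$, then $A\cup\{u\}$ is positive exactly when $u$ is a neighbor of $c$. So either we find an edge at $A$, or the parent of $A$ also contains no neighbor of $c$. The root contains a neighbor, so we find an edge.
\end{proof}

A \emph{harmonic sample} of a nonempty set $A\subseteq V$ is drawn by choosing $j\in\{1,\dots,|A|\}$ with probability proportional to $1/j$ and then a uniform $j$-subset of $A$. A harmonic sample of the empty set is empty. Call $(A,B)$ a \emph{crossing pair} if $A$ and $B$ are independent sets and $A\cup B$ is positive.

\begin{proposition}\label{pro:harmonic}
Let $A'$ and $B'$ be harmonic samples of $A,B\subseteq V$, drawn independently.
\begin{enumerate}
\item[(a)] If $\emptyset\ne X\subseteq A$, then $|A'\cap X|=1$ with probability at least $1/\eta$.
\item[(b)] If $A$ is positive, then $G[A']$ is a star with probability at least $1/(2\eta)$.
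\item[(c)] If $(A,B)$ is a crossing pair, then $A'\cup B'$ spans exactly one edge with probability at least $1/\eta^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider an increasing property of sets that holds for $A$ and fails for $\emptyset$. Call $v\in S$ \emph{pivotal} if $S$ has the property and $S\setminus\{v\}$ does not. Let $a_j$ be the expected number of pivotal elements of a uniform $j$-subset of $A$. In a uniformly random ordering of $A$, the shortest prefix with the property has length $j$ with probability $a_j/j$. Hence $\sum_j a_j/j=1$, and the expected number of pivotal elements of $A'$ is $(\sum_{j\le|A|}1/j)^{-1}\ge1/\eta$.

For (a), use the property of meeting $X$. A set has one pivotal element if it meets $X$ exactly once, and none otherwise. For (b), use the property of being positive. The pivotal elements of a positive set form its core, which has size at most two.

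For (c), note that every edge in $A\cup B$ joins $A\setminus B$ to $B\setminus A$. By (a), with probability at least $1/\eta$ the set $A'$ contains exactly one vertex $v$ that has a neighbor in $B$. Given this, $B'$ contains exactly one neighbor of $v$ with probability at least $1/\eta$.
\end{proof}

\subsection{Upper Bound for General graphs}

The proof has three steps. We first achieve constant failure probability with $O(n)$ queries. We then achieve failure probability $\exp(-n^{1-\eps})$ with $O(n\log n)$ queries. Last, we run the second algorithm on blocks of size polynomial in $\log(1/\delta)$, and use the first for the graphs that the blocks might miss.

\subsubsection*{Graphs with few non-isolated vertices}

\begin{lemma}\label{lem:support}
Let $2\le x\le n$ and $\ell\ge1$. There is a safe algorithm with $O(\ell x\log(2n/x))$ queries that fails with probability at most $e^{-\ell}$ on every nonempty graph with at most $x$ non-isolated vertices. In particular, $F(n,1)=O(n)$.
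\end{lemma}
\begin{proof}
For each integer $j\ge0$ with $y=x/2^j\ge2$, draw $\lceil8e\ell y\rceil$ sets from $\U_{1/y}(V)$. Query $\cL(S)$ for each drawn set $S$ of size at most $2+2n/y$. The number of queries is
\[
\sum_{j\ge0}O\big(\ell x2^{-j}(j+\log(2n/x))\big)=O(\ell x\log(2n/x)).
\]
Let $W$ be the set of non-isolated vertices and $w=|W|$, so $2\le w\le x$ and $|E|\ge w/2$. Consider the value of $y$ with $w\le y<2w$. For $S\sim\U_{1/y}(V)$, the set $S\cap W$ is an edge with probability
\[
|E|\,y^{-2}(1-1/y)^{w-2}\ge\frac y4\cdot y^{-2}(1-1/y)^{y-1}\ge\frac1{4ey}.
\]
Independently, $|S\setminus W|\le2n/y$ with probability at least $1/2$, by Markov's inequality. If both events occur, $\cL(S)$ is queried and yields an edge. So the failure probability is at most $(1-1/(8ey))^{8e\ell y}\le e^{-\ell}$.
\end{proof}

\subsubsection*{Very small failure probability}

A graph may depend on very few vertices, as a star does, and random choices may place these vertices badly with probability far above $\delta$. We therefore use fixed families of blocks that spread out \emph{every} small set of vertices. The next lemma is the usual random lossless expander. Its proof is in Appendix~\ref{app:missing}.

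\begin{lemma}\label{lem:expander}
Let $\lambda\ge256$ and $h\ge1$ be integers, and let $D=\lceil8\log(3n)/\log\lambda\rceil$. There is a list $\cB_h$ of exactly $2D\lambda h$ subsets of $V$, called blocks, with the following properties.
\begin{itemize}
\item Each block has size at most $\lceil n/(\lambda h)\rceil$, and each vertex lies in exactly $D$ blocks.
\item For every $X\subseteq V$ with $|X|\le h$, at least $D|X|/2$ blocks contain exactly one vertex of $X$.
\end{itemize}
Blocks may be empty or repeated, and are counted with multiplicity.
\end{lemma}

Both possible answers on a block are useful. If many blocks are positive, the recursive calls on them fail independently, so each call needs only a weak guarantee. If many blocks that contain high-degree vertices are independent, they form many crossing pairs, and these can be searched cheaply by Proposition~\ref{pro:harmonic}.

\begin{lemma}\label{lem:rec}
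Let $\lambda$ be an integer with $256\le\lambda\le\sqrt n$. Put
\[
K=\lceil n^{1/7}\rceil,\qquad D=\lceil8\log(3n)/\log\lambda\rceil,\qquad b=\lceil n/(\lambda K)\rceil.
\]
Then $2\le b\le2n/(\lambda K)\le n^{6/7}$, and for every $\ell>0$,
\[
F(n,\ell)\le2D\lambda K\cdot F\!\left(b,\frac{4\ell}{DK}\right)+O\big(D^2n\log n+\ell\lambda^2\log^4n\big),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
The bounds on $b$ follow from $n/(\lambda K)\ge n^{5/14}/2>2$, which holds as $n\ge2^{16}$. Let $\Lambda$ be the set of powers $1,\lambda,\lambda^2,\dots$ that are smaller than $\lambda K$. Then $|\Lambda|\le2+\log_\lambda K\le D=O(\log n)$. The algorithm asks four families of queries.
\begin{itemize}
\item $\cF_1$: On each block of $\cB_K$, run an optimal safe algorithm with failure probability $e^{-4\ell/(DK)}$. The runs use independent randomness.
\item $\cF_2$: For each $h\in\Lambda$, run the star test on each block of $\cB_h$.
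\item $\cF_3$: Query $\cL(S)$ for each member $S$ of the family of Proposition~\ref{pro:cff} on $V$ with $z=2K^2$.
\item $\cF_4$: Draw $N=\lceil C\ell\lambda^2\log^3n\rceil$ sets $S$ independently from each of the three distributions below, and query $\cL(S)$ for all of them. Here $C$ is a large absolute constant, and $A',B'$ denote harmonic samples of $A,B$.
\begin{enumerate}
\item[(i)] Choose two blocks $A,B$ of $\cB_K$ uniformly and independently. Let $S=A'\cup B'$.
\item[(ii)] Choose a uniform $h\in\Lambda$, a uniform block $A$ of $\cB_h$, and $B\sim\U_{1/K}(V)$. Let $S=A'\cup B'$.
\item[(iii)] Choose a uniform $i\in\{1,\dots,\lceil\log n\rceil+4\}$. Let $S\sim\U_{2^{-i}}(V)$.
\end{enumerate}
\end{itemize}
The algorithm is safe. The family $\cF_1$ accounts for the first term of the bound. The blocks of each $\cB_h$ have total size $Dn$, so $|\cF_2|=O(D^2n\log n)$. Also $|\cF_3|=O(K^6\log^2n)=O(n)$ and $|\cF_4|=O(N\log n)$.

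Fix a nonempty graph $G$. Say that a distribution is \emph{good} if its sample spans exactly one edge with probability at least $1/(C\lambda^2\log^3n)$. If one of the three distributions is good, then $\cF_4$ fails with probability at most $e^{-\ell}$.

Call a vertex \emph{heavy} if its degree is at least $2K$, and \emph{light} otherwise. Let $H$ be the set of heavy vertices, and let $m_0$ be the number of edges with two light endpoints. The blocks are fixed, so the following cases depend only on $G$.

\medskip\noindent\emph{Case 1: $|H|\ge K$.}
If at least $DK/4$ blocks of $\cB_K$ are positive, then $\cF_1$ fails with probability at most $e^{-\ell}$. Suppose that fewer are positive. By Lemma~\ref{lem:expander}, every set of $K$ vertices then meets at least $DK/4$ independent blocks, which is a $1/(8\lambda)$ fraction of $\cB_K$.

Apply this to $K$ heavy vertices. With probability at least $1/(8\lambda)$, the block $A$ in (i) is independent and contains a heavy vertex $v$. Now apply it to $K$ neighbors of $v$. With probability at least $1/(8\lambda)$, the block $B$ is independent and contains a neighbor of $v$. In that event $(A,B)$ is a crossing pair. By Proposition~\ref{pro:harmonic}(c), $S$ spans exactly one edge with probability at least $1/(64\lambda^2\eta^2)$. So (i) is good.

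\medskip\noindent\emph{Case 2: $|H|<K$ and $m_0=0$.}
Every edge meets $H$, so $H\ne\emptyset$. Choose $h\in\Lambda$ with $|H|\le h<\lambda|H|$. The fraction of blocks of $\cB_h$ with exactly one heavy vertex is at least
\[
\frac{D|H|/2}{2D\lambda h}\ge\frac1{4\lambda^2}.
\]
If one of these blocks is positive, it induces a star, and $\cF_2$ succeeds with certainty.

Otherwise they are all independent. Let $A$ be one of them and $v$ its heavy vertex. Then $v$ has at least $K$ light neighbors. A set $B\sim\U_{1/K}(V)$ avoids $H$ with probability at least $(1-1/K)^{K-1}\ge1/e$. Independently, it contains a light neighbor of $v$ with probability at least $1-1/e$. So with probability at least $1/5$ both events occur, and then $(A,B)$ is a crossing pair. Hence a sample from (ii) spans exactly one edge with probability at least $1/(20D\lambda^2\eta^2)$. So (ii) is good.

\medskip\noindent\emph{Case 3: $|H|<K$ and $1\le m_0\le K^2$.}
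Fix an edge $f$ with two light endpoints. From each other such edge choose an endpoint outside $f$. Let $X$ consist of the chosen vertices and $H$. Then $X\cap f=\emptyset$ and $|X|\le2K^2$. So one of the sets $S$ used in $\cF_3$ contains $f$ and avoids $X$. Its only edge is $f$, and $\cF_3$ succeeds with certainty.

\medskip\noindent\emph{Case 4: $|H|<K$ and $m_0>K^2$.}
One of the rates $p=2^{-i}$ in (iii) satisfies $1/(16\sqrt{m_0})<p\le1/(8\sqrt{m_0})$. Let $S\sim\U_p(V)$, and condition on $S$ containing a given edge $f$ with two light endpoints. If $S$ spans a second edge, then it contains a heavy vertex, or a vertex outside $f$ adjacent to an endpoint of $f$, or an edge with two light endpoints that is disjoint from $f$. This has conditional probability at most
\[
Kp+4Kp+m_0p^2\le\frac58+\frac1{64}<\frac34.
\]
The events that $f$ is the only edge in $S$ are disjoint for different $f$. So $S$ spans exactly one edge with probability at least $m_0p^2/4\ge2^{-10}$. The rate $p$ is chosen with probability $\Omega(1/\log n)$, so (iii) is good.
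\end{proof}

We solve the recursion for two choices of $\lambda$.

\begin{lemma}\label{lem:nlogn}
For every $\eps>0$ there is a constant $C_\eps$ such that $F(n,n^{1-\eps})\le C_\eps n\log n$ for all $n\ge2$.
\end{lemma}
\begin{proof}
For $\eps\ge1$ this follows from Lemma~\ref{lem:support}. It therefore suffices to derive the claim for $\eps<1$ from the claim for $1.1\eps$. We may assume that $n$ is large in terms of $\eps$.

Apply Lemma~\ref{lem:rec} with $\ell=n^{1-\eps}$ and $\lambda=\lfloor n^{\eps/20}\rfloor$. Then $4\le D=O(1/\eps)$. Since $n/K\le b\lambda$ and $n\ge b^{7/6}$,
\[
\frac{4\ell}{DK}\le\frac{n^{1-\eps}}K\le b\lambda n^{-\eps}\le b\,n^{-0.95\eps}\le b^{1-1.1\eps}.
\]
So the recursive term is at most $2D\lambda K\cdot C_{1.1\eps}\,b\log b\le4DC_{1.1\eps}\,n\log n$. The other terms are $O(\eps^{-2}n\log n+n^{1-0.9\eps}\log^4n)$.
\end{proof}

\begin{lemma}\label{lem:allell}
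For every $\ell>0$, we have $F(n,\ell)\le n(\log n)^{O(\log\log n)}+\ell(\log n)^{O(1)}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rec} with $\lambda=256$, so that $D=\lceil\log(3n)\rceil$. By induction, $F(n,\ell)\le\alpha(n)n+\beta(n)\ell$ for all $\ell>0$, where $\alpha(n)=2^{16}$ and $\beta(n)=0$ for $n<2^{16}$, and otherwise
\[
\alpha(n)=4D\,\alpha(b)+O(\log^3n),\qquad\beta(n)=2048\,\beta(b)+O(\log^4n).
\]
Since $b\le n^{6/7}$, the recursion has depth $O(\log\log n)$. Hence $\alpha(n)\le(\log n)^{O(\log\log n)}$ and $\beta(n)\le(\log n)^{O(1)}$.
\end{proof}

\subsubsection*{Reduction to small blocks}

\begin{lemma}\label{lem:blocks}
For every integer $\ell$ with $2\le\ell\le n^{1/3}$, we have $F(n,\ell)=O(n\log\ell)$.
\end{lemma}
\begin{proof}
Put $k=\lceil n/\ell^3\rceil\le2n/\ell^3$ and $x=\min\{n,6n/\ell^2\}$. Run two algorithms in parallel.
\begin{itemize}
\item The algorithm of Lemma~\ref{lem:support} with parameters $x$ and $\ell$. It makes $O((n/\ell)\log\ell)=O(n)$ queries.
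\item Color the vertices uniformly and independently with $k$ colors. On each color class of size at most $4\ell^3$, run an optimal safe algorithm with failure probability $e^{-\ell-1}$.
\end{itemize}
We have $\ell+1\le(4\ell^3)^{1/3}$, so by Lemma~\ref{lem:nlogn} with $\eps=2/3$ each class costs $O(\ell^3\log\ell)$. The total is $O(n\log\ell)$.

The first algorithm handles graphs with at most $x$ non-isolated vertices. Suppose $G$ has $w>x$ of them. Then $x<n$, so $w>6n/\ell^2$. A spanning forest of $G$ has at least $w/2>3n/\ell^2\ge3k\ell/2$ edges. Fix a subforest $T$ with exactly $\lceil3k\ell/2\rceil\le2k\ell$ edges.

The edges of a forest are monochromatic independently, each with probability $1/k$. So the probability that no edge of $T$ is monochromatic is at most $e^{-3\ell/2}\le e^{-\ell-1}$. Given that a particular edge is monochromatic, the number $Y$ of other vertices of its color is binomial with mean at most $\ell^3$. Its class is larger than $4\ell^3$ with probability at most
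\[
\Pr[Y\ge3\ell^3]\le e^{-3\ell^3}\,\mathbb{E}[e^Y]\le e^{(e-4)\ell^3}\le e^{-\ell^3}.
\]
By a union bound, some edge of $T$ lies in such an oversized class with probability at most $2\ell e^{-\ell^3}\le e^{-\ell-2}$.

If neither bad event occurs, some class of size at most $4\ell^3$ is positive, and the run on it fails with probability at most $e^{-\ell-1}$. The total failure probability is at most $(2e^{-1}+e^{-2})e^{-\ell}<e^{-\ell}$.
\end{proof}

\subsection{Lower Bound for General graphs}

For $c\in V$ and $X\subseteq V\setminus\{c\}$, let $G_{c,X}$ be the graph whose edges join $c$ to the vertices of $X$. Fix a deterministic algorithm and a center $c$. Call $X$ \emph{masked} if no query that contains $c$ contains exactly one vertex of $X$.

\begin{proposition}\label{pro:masked}
For each masked $X$ such that the algorithm succeeds on $G_{c,X}$, let $\{c,u\}$ be its output and put $\phi(X)=X\setminus\{u\}$. Then the algorithm fails on $G_{c,\phi(X)}$, and $\phi$ is injective.
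\end{proposition}
\begin{proof}
Since $X$ is masked, deleting the edge $\{c,u\}$ changes no answer. So on $G_{c,\phi(X)}$ the algorithm still outputs $\{c,u\}$, which is now a non-edge. This output determines $u$, so $\phi(X)$ determines $X$.
\end{proof}

\begin{lemma}\label{lem:lowerconst}
Let $0<\sigma\le1$ and $n\ge1+8/\sigma$. An algorithm that succeeds with probability at least $\sigma$ on every star makes $q\ge\sigma^2n/64$ queries.
\end{lemma}
\begin{proof}
Put $p=\sigma/8$. Choose $c$ uniformly and $X\sim\U_p(V\setminus\{c\})$. Then $X\ne\emptyset$ with probability at least $1/2$. By averaging, some deterministic algorithm with at most $q$ queries succeeds on $G_{c,X}$ with probability at least $\sigma/2$.

For fixed $c$, the probability of a set $X$ in the domain of $\phi$ is $p/(1-p)$ times that of $\phi(X)$. As $\phi$ is injective, the probability that $X$ is masked and the algorithm succeeds is at most $p/(1-p)\le\sigma/4$.

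A query of size $s$ contains $c$ and exactly one vertex of $X$ with probability
\[
\frac sn(s-1)p(1-p)^{s-2}=\frac2{pn}\binom s2p^2(1-p)^{s-2}\le\frac2{pn}.
\]
So $X$ is not masked with probability at most $2q/(pn)$. Therefore $\sigma/2\le\sigma/4+2q/(pn)$, which gives the claim.
\end{proof}

For small $\delta$ we show that a masked set can be forced by fixing only $2^{O(1+q/n)}$ of the coins that define a random star.

\begin{lemma}\label{lem:lowerloglog}
Let $M=\min\{n,\log(1/\delta)\}$, with $M=n$ if $\delta=0$, and suppose $M>20e^3$. An algorithm that fails with probability at most $\delta$ on every star makes $q\ge\frac n3\ln(M/20)$ queries.
\end{lemma}
\begin{proof}
Put $t=\max\{1,q/n\}$ and $s=4e^{2t}$. It suffices to prove $M\le20e^{3t}$, since this forces $t>1$ and hence $t=q/n$. If $n<s$ the inequality is immediate, so assume $n\ge s$.

Choose $c$ uniformly and $X\sim\U_{1/2}(V\setminus\{c\})$. By averaging, there is a deterministic algorithm with at most $q$ queries for which
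\[
\Pr[X\ne\emptyset\text{ and the algorithm fails on }G_{c,X}]\le\delta.
\]
Give each vertex $c$ the weight $\sum_{S\ni c}1/|S|$, where $S$ ranges over the queries. The weights add up to at most $q\le tn$, so at least half of the vertices have weight at most $2t$. Fix such a vertex $c$. From now on we consider only queries that contain $c$.

\emph{Peeling.} Start with $Z=\{c\}$. While some query has exactly one vertex outside $Z$, add that vertex to $Z$. The query that raises $|Z|$ to $j$ has size at most $j$, and no query is used twice. So at the end
\[
2t\ge\sum_{j=2}^{|Z|}\frac1j\ge\ln\frac{|Z|}2,
\]
and $|Z|\le s/2$. Every query now lies inside $Z$ or has at least two vertices outside it.

\emph{Small queries.} By the weight bound, at most $2ts$ queries have size at most $s$. From each of them that is not inside $Z$, choose two vertices outside $Z$. Let $Y$ consist of the chosen vertices and two arbitrary vertices outside $Z$, so that $2\le|Y|\le4ts+2$. Let $\mathcal E$ be the event that $X\cap Z=\emptyset$ and $Y\subseteq X$. Then $\Pr[\mathcal E]\ge2^{-s/2-4ts-2}$. Under $\mathcal E$, no query of size at most $s$ contains exactly one vertex of $X$.

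\emph{Large queries.} A query $S$ with $|S|>s$ has $r\ge|S|/2>14$ vertices outside $Z$. Given $\mathcal E$, each of them is either forced into $X$ or joins it by a fair coin. So
\[
\Pr\big[|S\cap X|\le1\ \big|\ \mathcal E\big]\le(r+1)2^{-r}\le\frac1{4r^2}\le\frac1{s|S|}.
\]
The sum of these bounds over all large queries is at most $2t/s\le1/2$.

Thus, with probability at least $2^{-s/2-4ts-3}$, the set $X$ is masked and has at least two elements. Either the algorithm fails on at least half of these sets, or it succeeds on at least half of them. In the second case $\phi$ gives equally many nonempty sets on which it fails. All sets $X$ are equally likely, and at least half of the centers qualify, so
\[
\delta\ge2^{-s/2-4ts-5}\ge2^{-5ts}.
\]
Hence $M\le\log(1/\delta)\le20te^{2t}\le20e^{3t}$.
\end{proof}

The last bound follows from Katona's argument by a union bound.

\begin{lemma}\label{lem:lowerlinear}
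If $2\le a\le n$ is an integer with $\binom a2\le\log(1/\delta)$, then $R(n,\delta)\ge\binom a2-1$.
\end{lemma}
\begin{proof}
Fix $a$ vertices. There are fewer than $1/\delta$ nonempty graphs with all edges among them, so some deterministic algorithm with at most $R(n,\delta)$ queries succeeds on all these graphs. Start from the clique on the $a$ vertices. While some query spans exactly one edge, delete that edge. Each query causes at most one deletion, so if $R(n,\delta)\le\binom a2-2$, at least two edges remain. Deleting the edge that the algorithm now outputs changes no answer and leaves a nonempty graph. The algorithm fails on that graph, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:all}]
For Theorem~\ref{thm:main}, let $\ell=\lceil\ln(1/\delta)\rceil\ge2$, so that $\log\ell=\Theta(\log\log(1/\delta))$. If $\ell\le n^{1/3}$, the upper bound is Lemma~\ref{lem:blocks}. Otherwise $\log n\le3\log\ell$, and it follows from Lemma~\ref{lem:nlogn}. The lower bound is Lemma~\ref{lem:lowerconst} with $\sigma=2/3$ when $\log(1/\delta)\le20e^3$, and Lemma~\ref{lem:lowerloglog} otherwise. The last sentence of the theorem is Lemma~\ref{lem:lowerconst}.

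For Theorem~\ref{thm:all}, the upper bound is Lemma~\ref{lem:allell}. The lower bound combines Lemma~\ref{lem:lowerconst} with Lemma~\ref{lem:lowerlinear} for the largest admissible $a$.
\end{proof}

\section{Finding an Edge in Special Cases}\label{sec:special}

Lemmas~\ref{lem:lowerconst} and~\ref{lem:lowerloglog} use only stars. So in the range of Theorem~\ref{thm:main}, stars are as hard as general graphs up to a constant factor. For smaller $\delta$ their complexity stays at order $n\log n$.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
The lower bound follows from Lemmas~\ref{lem:lowerconst} and~\ref{lem:lowerloglog}. For the upper bound, use Lemma~\ref{lem:blocks} if $\lceil\ln(1/\delta)\rceil\le n^{1/3}$. Otherwise, including when $\delta=0$, run the star test on $V$.
\end{proof}

Kupfer and Nisan also consider \emph{overlapping-product} graphs, whose edges are all pairs $\{u,v\}$ with $u\in A$, $v\in B$ and $u\ne v$, for two sets $A,B\subseteq V$. They find an edge of such a graph with $n\lceil\log n\rceil$ deterministic non-adaptive queries~\cite[Lemma~4]{KN}. Every star is of this form. So their algorithm is optimal up to a constant factor, and using it in place of the star test extends Theorem~\ref{thm:star} to this family.

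\section{Edge Finding Using Two Rounds}\label{sec:rounds}

Stars are hard in one round because the queries are chosen before the center is known. With two rounds we can first find an induced star and its center, and then search for a leaf.

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
In the first round, draw $\lceil2\eta\ln(2/\delta)\rceil$ harmonic samples $S$ of $V$ and query $\cL(S)$ for each. By Proposition~\ref{pro:harmonic}(b), one of them induces a star, except with probability $\delta/2$. By Proposition~\ref{pro:core}, we recognize such a set $S$ and learn a vertex $c$ of its core.

The set $S\setminus\{c\}$ is independent and contains a neighbor of $c$. In the second round, draw $\lceil\eta\ln(2/\delta)\rceil$ harmonic samples $T$ of $S\setminus\{c\}$ and query $\cL(T\cup\{c\})$ for each. By Proposition~\ref{pro:harmonic}(a), some $T$ contains exactly one neighbor of $c$, except with probability $\delta/2$. Then $T\cup\{c\}$ spans exactly one edge, and we find it. Each round makes $O(\log^2n\log(1/\delta))$ queries.
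\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

High confidence is cheap in non-adaptive edge finding. Lowering the failure probability from a constant to $\exp(-n^{1-\eps})$ raises the cost only from $\Theta(n)$ to $\Theta(n\log n)$. Our results leave three questions open.
\begin{itemize}
\item When $\ln(1/\delta)=n^{1\pm o(1)}$, our bounds can differ by a factor $(\log n)^{O(\log\log n)}$. Is $R(n,e^{-n})=\tilde O(n)$?
\item What is the right polylogarithmic factor when $\ln(1/\delta)\ge n^{1+\eps}$?
\item How does the complexity for hypergraphs depend on $\delta$? Appendix~\ref{app:hyper} settles only constant $\delta$.
\end{itemize}

\appendix

\section{Finding a hidden hyperedge}\label{app:hyper}

Kupfer and Nisan ask for an extension of their results to hypergraphs. In a $d$-uniform hypergraph, a query is positive if it contains a hyperedge.

\begin{theorem}
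Fix $d\ge2$ and $0<\sigma<1$. The non-adaptive complexity of finding a hyperedge of a nonempty $d$-uniform hypergraph with probability at least $\sigma$ is $\Theta(n^{d-1})$.
\end{theorem}
\begin{proof}
For the upper bound, define $\cL(S)$ by Proposition~\ref{pro:cff} with this $d$ and $z=1$. The proof of Proposition~\ref{pro:core} shows that it computes the intersection of all hyperedges inside a positive set $S$. This intersection has size $d$ exactly when there is a single hyperedge.

For each integer $j\ge0$ with $y=n/2^j\ge2$, draw $\lceil4ed\,y^{d-1}\ln\frac1{1-\sigma}\rceil$ sets from $\U_{1/y}(V)$, and query $\cL(S)$ for those of size at most $d+2n/y$. The cost is $\sum_jO((n/2^j)^{d-1}(j+1))=O(n^{d-1})$. Let $W$ be the set of non-isolated vertices, and take $y$ with $|W|\le y<2|W|$. There are at least $y/(2d)$ hyperedges, so $S\cap W$ is a hyperedge with probability at least $y^{1-d}/(2ed)$. Independently, $|S\setminus W|\le2n/y$ with probability at least $1/2$. So the algorithm fails with probability at most $1-\sigma$.

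For the lower bound, put $p=\sigma/8$. Choose a uniform $(d-1)$-set $C$ and $X\sim\U_p(V\setminus C)$, and take the hyperedges $C\cup\{u\}$ for $u\in X$. Call $X$ masked if no query containing $C$ has exactly one vertex of $X$. Proposition~\ref{pro:masked} holds with $C$ in place of $c$, by the same proof. A query of size $s$ contains $C$ and exactly one vertex of $X$ with probability
\[
\frac{d\binom sd\,p(1-p)^{s-d}}{\binom n{d-1}}\le\frac{d\,p^{1-d}}{\binom n{d-1}}.
\]
As in Lemma~\ref{lem:lowerconst}, for large $n$ an algorithm with $q$ queries must satisfy $\sigma/2\le\sigma/4+qd\,p^{1-d}/\binom n{d-1}$. So $q=\Omega(n^{d-1})$.
\end{proof}

\section{Missing Proofs}\label{app:missing}

\subsection{Proof of Proposition~\ref{pro:cff}}

Let $s=|S|$ and $p=1/(2z)$. A set drawn from $\U_p(S)$ contains $f$ and avoids $X$ with probability at least $p^d(1-zp)=p^d/2$. There are at most $s^{d+z}$ pairs $(f,X)$. Draw $\lceil2p^{-d}(d+z+1)\ln s\rceil$ sets independently. The probability that some pair is served by none of them is at most $1/s<1$. \qed

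\subsection{Proof of Lemma~\ref{lem:expander}}

Put $k=\lambda h$, and take $D$ independent uniformly random colorings of $V$ with $k$ colors. Fix a set $X$ of size $j$ with $1\le j\le h$, and reveal the $Dj$ colors of its vertices one at a time. Call a revealed color a \emph{repeat} if an earlier vertex of $X$ has that color in the same coloring. Given the past, a repeat has probability at most $h/k=1/\lambda$. Since $2\le\lambda^{1/8}$, the probability of at least $Dj/4$ repeats is at most
\[
2^{Dj}\lambda^{-Dj/4}\le\lambda^{-Dj/8}\le(3n)^{-j}.
\]
The sum of this bound over all $X$ is at most $\sum_{j\ge1}3^{-j}<1$. So we can fix colorings in which every $X$ with $|X|\le h$ meets at least $3D|X|/4$ of the $Dk$ color classes.

Cut each class into pieces of size $\lceil n/k\rceil$ and at most one smaller piece. Each coloring gives at most $2k$ pieces. Let $\cB_h$ list all the pieces, padded with empty sets to length $2Dk$. The first property is then clear. Cutting cannot reduce the number of sets that $X$ meets, so $X$ meets at least $3D|X|/4$ blocks. If $u$ of these contain exactly one vertex of $X$, counting incidences gives
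\[
u+2\big(3D|X|/4-u\big)\le D|X|.
\]
Hence $u\ge D|X|/2$. \qed

\end{document}
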